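# Tiny Clusters in Bipartite Stochastic Block Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Neumann's theorem that clusters of size $n^\varepsilon$ can be recovered exactly in random bipartite graphs. Each left vertex receives a list of candidate sets, computed without its own edges, and picks the set that best fits its neighborhood. An averaging argument and one tail bound then replace the analysis of $k$-means and of estimated centers in earlier proofs. The theorem as originally printed is false in two extreme ranges of the edge probabilities. We prove it with corrected assumptions and show that the corrections are necessary, up to constant factors, for every algorithm.

## 1 Introduction

Clusters in bipartite graphs are often unbalanced: a large group of customers may be characterized by a few products. Neumann [10] showed that such clusters can be found efficiently in a random graph model, even when one of their sides has only $n^\varepsilon$ vertices. His proof reduces the main step to a theorem of Mitra [8] on mixture models, where most of the work is done.

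In this paper, we give a direct proof. It rests on the observation that a vertex can be classified without first clustering the other vertices. It is enough to have a long list of guesses for its right cluster, *one* of which is roughly correct. The vertex's own edges reject the bad guesses.

**Bipartite Stochastic Block Models.** The graph $G$ has a left side $U$ of size $m$ and a right side $V$ of size $n$. The *left clusters* $U_1,\dots,U_k$ partition $U$. The *right clusters* $V_1,\dots,V_k$ are arbitrary subsets of $V$ and may overlap. Edges are independent: $u\in U_i$ is joined to $v$ with probability $p$ if $v\in V_i$, and with probability $q<p$ otherwise. From $G,k,p,q$ we must find all $U_i$ and $V_i$.

As in [10], let
$$\ell=\min_i|U_i|,\qquad \delta=\min_{i\ne j}|V_i\Delta V_j|,\qquad \sigma^2=\max\{p(1-p),\,q(1-q)\}.$$
We also write
$$N=m+n,\qquad d=p-q,\qquad s=d^2/\sigma^2,\qquad I=\ln(1+s).$$
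We assume that $n$ is sufficiently large and that $k\ge2$, so that $\delta$ is defined. *With high probability* means with probability $1-n^{-\Omega(1)}$.

**Main Theoretical Results.** Our algorithm has two steps:

1. Every left vertex picks a set from its list, and vertices with similar picks are grouped together (Section 3).
2. The right clusters are obtained by thresholding degrees, as in [10] (Section 4).

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Suppose that $\sigma^2\ge\ln^6n/n$, that*
$$\frac{(p-q)^2}{\sigma^2}>C_2\,k\,\frac{n+m}{\ell\delta},\tag{1}$$
*and that*
$$\ell I\ge C_1\ln n,\qquad \delta I\ge C_1\ln m.\tag{2}$$
*Then a deterministic polynomial-time algorithm, given $G,k,p,q$, finds all $U_i$ and $V_i$ with high probability.*

Let us compare this with Theorem 1 of [10]. Besides the bound on $\sigma^2$, that theorem assumes
$$\frac{(p-q)^2}{\sigma^2}>Ck\,\frac{n+m\ln m}{\ell\delta},\qquad \ell\,D(p\,\|\,q)\ge C\ln n,\tag{3}$$
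where $C$ is a large constant and $D$ is the Kullback–Leibler divergence. Condition (1) is weaker than the first part of (3), since it has no factor $\ln m$. Condition (2) is a correction. It cannot be avoided, because **the printed statement is false without a further assumption**. In Section 6 we show the following.

- There are counterexamples to the printed statement with $q\ll p$, and others with $p\to1$ and $q\to0$.
- If $p-q$ is bounded away from $1$, then (3) implies (2) whenever $\delta\le n/\ln n$, or $m\ge n$, or $q=\Omega(p)$. In these cases, which include tiny clusters, we obtain the printed statement unchanged.
- Whenever (1) holds and one of the inequalities in (2) fails with $1/4$ in place of $C_1$, no algorithm can guarantee recovery.

Thus, up to the values of the constants, Theorem 1 contains the theorem of [10] in every parameter range in which the latter is true.

## 2 Related Work

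**Earlier Proofs.** The closest works are Neumann [10], Mitra [8], and the streamlined analysis of Mitra's algorithm by Seif and Chen [11]. These proofs start from a bound on the spectral norm of the noise and from a low-rank inequality of McSherry [7]. We use the same two facts.

The earlier proofs then split the rows into random halves and solve a $k$-means problem on each half. They match the computed centers to the true ones, count the misclustered rows, and bound the re-averaged centers both in Euclidean norm and entrywise. Finally, they classify the rows of the other half and align the two labelings. To run in polynomial time, they also need an approximation algorithm for $k$-means.

Of these steps, we keep only a tail bound for one fresh row. The price is that we compute $m$ singular value decompositions (SVDs) instead of two. We also use that the edge probabilities take two known values, whereas [8, 11] treat general Bernoulli mixtures.

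Seif and Chen already observed that the reduction to Mitra's theorem needs $p$ and $q$ bounded away from $1$, and that it uses an unstated assumption $m\sigma^2=\Omega(1)$. Our first counterexample satisfies both of these conditions.

**Origins of the Techniques.** Gao et al. [6] leave out one vertex at a time and classify it by a penalized count of its neighbors. They need an initial clustering of the remaining vertices and a consensus step. Cole, Friedland and Reyzin [3] round the columns of a spectral projector to sets and show by averaging that one of the sets is good, for disjoint clusters of equal size. Selecting from a list of candidates is a standard device in distribution learning; see, e.g., Feldman, O'Donnell and Servedio [4]. Our contribution is to combine these ideas so that no approximate clustering is ever computed.

**Other Spectral Methods.** Vu [13] and Zhang and Zhou [14] analyze spectral clustering through the perturbation of singular subspaces, which we do not need. For bipartite models with non-overlapping clusters, sharper recovery conditions are given in [2, 9].

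## 3 Recovering the Left Clusters

Let $A\in\{0,1\}^{m\times n}$ be the biadjacency matrix of $G$ and let $M=\mathbf E[A]$. The matrix $M$ has at most $k$ distinct rows, so its rank is at most $k$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 The Algorithm and Two Standard Bounds

**Candidate Selection Algorithm.** Set $\theta=(p+q)/2$. The *score* that $u\in U$ gives to a set $S\subseteq V$ is
$$f_u(S)=\sum_{v\in S}(A_{uv}-\theta).$$

---

**Algorithm 1** Recovering the left clusters

1. For each $u\in U$:
   - Delete row $u$ from $A$, and let $B$ be the rank-$k$ truncated SVD of the remaining matrix.
   - Round each row $w\ne u$ of $B$ to the *candidate* $S_w=\{v:B_{wv}\ge\theta\}$.
   - Let $T_u$ be a candidate with the largest score $f_u$.
2. Put each vertex of $U$ in its own group. While there are more than $k$ groups, find $u,u'$ in different groups minimizing $|T_u\Delta T_{u'}|$, and merge their groups.

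---

**Concentration.** The first bound is Bennett's inequality in our notation. We will use that
$$2\sigma^2\ge p(1-p)+q(1-q)=d(1-d)+2q(1-p)\ge d(1-d).\tag{4}$$

**Lemma 2.** *Let $X_1,\dots,X_t$ be independent, with mean $0$, variance at most $\sigma^2$ and $|X_j|\le1$. Then $\Pr(\sum_jX_j\ge td/4)\le e^{-tI/64}$.*

*Proof.* For such variables and $a>0$, Bennett's inequality [1] states that
$$\Pr\Big(\sum_jX_j\ge a\Big)\le\exp\Big(-t\sigma^2\,h\Big(\frac{a}{t\sigma^2}\Big)\Big),$$
where $h(x)=(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$. For $a=td/4$ the bound is at most $e^{-tJ/8}$, where $J=d\ln(1+d/(4\sigma^2))$.

If $d\ge1/2$, then $J\ge\frac12\ln(1+s/4)\ge I/8$. If $d<1/2$, then $d/(4\sigma^2)\le1$ by (4). Since $\ln(1+x)\ge x/2$ on $[0,1]$, we get $J\ge s/8\ge I/8$. $\square$

The second bound is the classical estimate of Füredi and Komlós [5] and Vu [12]. The earlier proofs quote it. For completeness, we prove it in the supplementary material.

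**Lemma 3.** *If $\sigma^2\ge\ln^6n/n$, then $\|A-M\|\le15\sigma\sqrt N$ with probability at least $1-1/N$.*

### 3.2 Proposition and Analysis

**Proposition 4.** *Suppose that $\sigma^2\ge\ln^6n/n$, that $\ell\ge2$, and that (1) holds with $C_2=2\cdot10^5$. Then Algorithm 1 returns $\{U_1,\dots,U_k\}$ with probability at least $1-1/N-m^2e^{-\delta I/384}$.*

*Proof.* Fix $u\in U_i$. Call a set $S\subseteq V$ *good* if $|S\Delta V_i|\le\delta/12$ and *bad* if $|S\Delta V_i|\ge\delta/4$.

*Step 1: If the bound of Lemma 3 holds, then $u$ has a good candidate.* Let $A'$ and $M'$ be $A$ and $M$ without row $u$. Among matrices of rank at most $k$, the truncated SVD $B$ is closest to $A'$ in spectral norm. Hence $\|B-M'\|\le2\|A'-M'\|\le30\sigma\sqrt N$. As $B-M'$ has rank at most $2k$,
$$\|B-M'\|_F^2\le1800\,k\sigma^2N.$$
Every pair $(w,v)$ with $w\in U_i\setminus\{u\}$ and $v\in S_w\Delta V_i$ contributes at least $d^2/4$ to the left side. There are at least $\ell/2$ such vertices $w$. By averaging and (1), one of them satisfies
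$$|S_w\Delta V_i|\le\frac{14400\,kN}{s\ell}\le\frac{\delta}{12}.$$

*Step 2: A good candidate beats all bad ones.* Condition on all rows other than $u$. This fixes the candidates and leaves the distribution of row $u$ unchanged. The term $A_{uv}-\theta$ has mean $d/2$ for $v\in V_i$ and mean $-d/2$ otherwise, so
$$\mathbf E[f_u(S)]=\frac d2\big(|V_i|-|S\Delta V_i|\big).$$
Let $S$ be good and $T$ be bad. Put $a=|S\Delta V_i|$, $b=|T\Delta V_i|$ and $t=|S\Delta T|$. Since $b\ge3a$, the triangle inequality gives
$$\delta/6\le b-a\le t\le a+b\le2(b-a).$$
The difference $f_u(T)-f_u(S)$ is a sum of $t$ independent terms $\pm(A_{uv}-\theta)$, and its mean is $-d(b-a)/2\le-td/4$. By Lemma 2, it is nonnegative with probability at most $e^{-tI/64}\le e^{-\delta I/384}$.

Fix one good candidate, if there is one, and take a union bound over the bad candidates. This shows that the event "$u$ has a good candidate but $T_u$ is bad" has probability at most $me^{-\delta I/384}$.

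*Step 3: Grouping.* By Lemma 3, Steps 1 and 2, and a union bound over $u$, with the stated probability we have $|T_u\Delta V_i|<\delta/4$ for all $i$ and all $u\in U_i$. Then $|T_u\Delta T_{u'}|$ is less than $\delta/2$ when $u,u'$ lie in the same left cluster, and greater than $\delta/2$ otherwise.

While there are more than $k$ groups, each contained in a left cluster, two of them lie in the same cluster. So every merge stays inside a cluster, and the final $k$ groups are the $U_i$. $\square$

## 4 Recovering the Right Clusters

**High-Degree Thresholding Algorithm.** Given $U_i$, let $\tilde V_i$ consist of the vertices with at least $\theta|U_i|$ neighbors in $U_i$. This is the second step of [10], with the midpoint $\theta$ in place of the likelihood threshold used there.

**Proposition and Analysis.** Lemma 2 applies once more.

**Proposition 5.** *With probability at least $1-kne^{-\ell I/64}$, we have $\tilde V_i=V_i$ for all $i$.*

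*Proof.* Fix $i$ and $v$, and let $t=|U_i|\ge\ell$. If $v\in V_i$, an error requires $\sum_{u\in U_i}(p-A_{uv})\ge td/2$. If $v\notin V_i$, it requires $\sum_{u\in U_i}(A_{uv}-q)\ge td/2$. Apply Lemma 2 and sum over the $kn$ pairs $(i,v)$. $\square$

## 5 Proof of Theorem 1

Take $C_1=2000$ and $C_2=2\cdot10^5$. Since $s\le1/\sigma^2\le n-1$, we have $I\le\ln n$, and (2) gives $\ell\ge2$. So both propositions apply. When their conclusions both hold, Algorithm 1 followed by thresholding returns all clusters. The failure probability is therefore at most
$$1/N+m^2e^{-\delta I/384}+kne^{-\ell I/64}.\tag{5}$$

By (2), the second term is at most $e^{-\delta I/1000}$. Moreover, $e^{\delta I}\ge m$ by (2), and $e^{\delta I}=(1+s)^\delta\ge s\delta\ge n/m$ by (1). Thus $e^{\delta I}\ge\sqrt n$, and the second term is $n^{-\Omega(1)}$.

For the third term, $m\ge k\ell$ and (1) give $k^2\le s\delta\le n^2$. By (2), this term is at most $1/n$.

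The algorithm computes $m$ SVDs and polynomially many set sizes, so it runs in polynomial time. $\square$

## 6 Comparison With the Original Assumptions

This section is not needed for the proof of Theorem 1. It justifies the comparison made in Section 1.

**When the Original Assumptions Suffice.**

**Corollary 6.** *Fix $\gamma\in(0,1)$. Suppose that $\sigma^2\ge\ln^6n/n$, that $p-q\le1-\gamma$, and that (3) holds with $C=C(\gamma)$ large enough. Then the left clusters are recovered with probability $1-O(1/n)$. If moreover $\delta\le n/\ln n$, or $m\ge n$, or $q\ge\gamma p$, then so are the right clusters.*

*Proof.* As $m\ge2$, (3) implies (1). By (4) we have $s\le2/\gamma$, and hence $I\ge s/(1+s)\ge\gamma s/3$. The first part of (3) gives
$$\delta s>C(n/m+\ln m)\ge C\ln N,\qquad \ell s>C(n+m\ln m)/\delta\ge C.$$
For large $C$ it follows that $\delta I\ge C_1\ln N$ and $\ell\ge2$. Proposition 4 now proves the first claim.

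If $\delta\le n/\ln n$ or $m\ge n$, the display also gives $\ell s\ge C\ln n$. If $q\ge\gamma p$, then $q(1-q)\ge\gamma\sigma^2$. Using $\ln x\le x-1$, we get
$$D(p\,\|\,q)\le\frac{d^2}{q(1-q)}\le \frac s\gamma,$$
so the second part of (3) gives $\ell s\ge\gamma C\ln n$. In each case $\ell I\ge C_1\ln n$ for large $C$, and (5) is $O(1/n)$. $\square$

**Necessity of the Correction.** The next proposition uses the standard two-point testing bound.

**Proposition 7.** *Consider an instance satisfying (1), and suppose that (a) $\ell I\le\frac14\ln n$ or (b) $\delta I\le\frac14\ln m$. For every algorithm there is an instance with the same $m,n,k,\ell,p,q$, and with right clusters at pairwise distance at least $\delta/2$, on which it succeeds with probability at most $e^{-\Omega(\sqrt n)}$ in case (a) and $e^{-\Omega(m^{1/4})}$ in case (b).*

*Proof.* Let $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ and $x_\pm=\sqrt{p(1-q)}\pm\sqrt{q(1-p)}$. Expanding gives
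$$\rho^2+x_-^2=1,\qquad x_-x_+=d,\qquad \rho x_+=\sqrt{p(1-p)}+\sqrt{q(1-q)}\ge\sigma.$$
Hence $\rho^{-2}=1+d^2/(\rho x_+)^2\le e^I$.

Suppose a fair coin chooses between two product distributions $P$ and $Q$ that differ by exchanging $p$ and $q$ in $t$ entries. By Cauchy–Schwarz, every guess of the coin is wrong with probability at least
$$\tfrac12\sum_x\min\{P(x),Q(x)\}\ge\tfrac14\Big(\sum_x\sqrt{P(x)Q(x)}\Big)^2=\tfrac14\rho^{2t}\ge\tfrac14e^{-tI}.$$
If $g$ independent coins govern disjoint sets of $t$ entries of $A$, they remain independent given $A$. So all of them are guessed correctly with probability at most $\exp(-ge^{-tI}/4)$. It suffices to build a random instance whose clusters determine such coins.

(a) Here $\ell s\le e^{\ell I}\le n^{1/4}$, so $\delta\ge n^{3/4}$ by (1). Say $|U_1|=\ell$. Choose $g=\lfloor\delta/2\rfloor$ right vertices, and let one coin for each decide whether it belongs to $V_1$. The right clusters stay at distance at least $\delta/2$. We have $t=\ell$ and $ge^{-tI}=\Omega(\sqrt n)$.

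(b) Here $\delta s\le e^{\delta I}\le m^{1/4}$, so $\ell\ge m^{3/4}$ by (1). Say $|V_1\Delta V_2|=\delta$. Choose $g=\ell-1$ disjoint pairs in $U_1\times U_2$, and let one coin for each pair decide whether its two vertices swap clusters. Some vertex of $U_1$ never moves, so the partition determines the coins. We have $t=2\delta$ and $ge^{-tI}=\Omega(m^{1/4})$. $\square$

**Counterexamples.** Let $k=2$ and $m=2\ell$, and let $n\to\infty$.

1. Take $p=1/2$, $q=1/n$, $V_2=V\setminus V_1$ and $\ell=\lceil\sqrt{\ln n}\rceil$. Then $\delta=n$, $s\to1$ and $D(p\,\|\,q)\sim\frac12\ln n$, but $\ell I=O(\sqrt{\ln n})$.
2. Take $q=1-p=1/\ln^2n$, $m=n$ and $\delta=1$. Then $s\sim\ln^2n$ and $D(p\,\|\,q)\to\infty$, but $\delta I=O(\ln\ln n)$.

For large $n$, both examples satisfy $\sigma^2\ge\ln^6n/n$ and satisfy (3) for any fixed $C$, even with $\delta/2$ in place of $\delta$. By Proposition 7, the assumptions (3) alone do not guarantee recovery.

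The two examples correspond to two steps in [10]. First, $D(p\,\|\,q)$ does not control both error probabilities of the degree test. Second, $\sigma^2$ in Mitra's theorem must bound the means of the entries, and not only their variances.

## Supplementary Material: Proof of Lemma 3

This is the trace argument of [5, 12] with crude constants. Let $X$ be the symmetric $N\times N$ matrix with off-diagonal blocks $A-M$ and $(A-M)^\top$ and zero diagonal blocks. Then $\|X\|=\|A-M\|$. Put $r=\lceil\ln N\rceil$. Since $\ln^6x/x$ decreases for large $x$,
$$\sigma^2N\ge\ln^6N\ge(r+1)^4.$$

Expand $\mathbf E[\operatorname{tr}X^{2r}]$ as a sum over closed walks of length $2r$. A walk contributes only if it uses each of its edges at least twice. If such a walk visits $j+1$ vertices, it has at least $j$ distinct edges. So $j\le r$, and the walk contributes at most $\sigma^{2j}$.

We count these walks. The $j$ edges through which new vertices are reached form a tree. Mark a step $+$ if it is the first use of a tree edge, $-$ if it is the second use of a tree edge, and $\circ$ otherwise. The $2(r-j)$ steps marked $\circ$ cut the walk into $2(r-j)+1$ possibly empty segments. Within each segment, match $+$ and $-$ like opening and closing parentheses.

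- *A matched $-$ step reverses its $+$ step.* The $+$ step led to a new vertex $x$. By induction, the steps in between return to $x$ and use each of their edges twice. So the edge of the $+$ step is the only edge at $x$ that has been used exactly once.
- *The unmatched $-$ steps are determined by two vertices.* They precede all unmatched $+$ steps, and they use distinct tree edges discovered before the segment. So they form a path in the tree built so far, starting at the first vertex of the segment. A path in a tree is determined by its endpoints.

We can therefore reconstruct the walk from its marks, its vertices in order of first visit, and these two endpoints for each segment. Each $\circ$ step leads to the recorded first vertex of the next segment. Hence there are at most $3^{2r}N^{j+1}(r+1)^{4(r-j)+2}$ such walks, and
$$\mathbf E\big[\|X\|^{2r}\big]\le\mathbf E[\operatorname{tr}X^{2r}]\le9^rN(r+1)^2\sum_{j=1}^r(\sigma^2N)^j(r+1)^{4(r-j)}\le N(r+1)^3(9\sigma^2N)^r.$$
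Finally, $25^r\ge N^3$ and $(r+1)^3\le N$. By Markov's inequality,
$$\Pr\big(\|X\|>15\sigma\sqrt N\big)\le N(r+1)^3\,25^{-r}\le1/N.\qquad\square$$
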